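\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rad}{\mathcal{R}_{n'}(\C)}
\newcommand{\pehe}{\epsilon_{\mathrm{PEHE}}}
\newcommand{\rct}{\epsilon_{\mathrm{RCT}}}
\DeclareMathOperator{\osc}{osc}

\title{A Direct Proof of the Causal Guarantee for Interpretable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpretable model of treatment effects can be learned by imitating a
blackbox model. Kim and Bastani bounded the error of this procedure using three
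lemmas and an imported generalization theorem, which itself rests on
symmetrization and McDiarmid's inequality. We prove their bound from first
principles. One sum-of-squares identity replaces the three lemmas, and one
estimate about a single sample point does the work of both symmetrization and
concentration. The proof needs only calculus and the inequalities of Jensen,
Cauchy--Schwarz, and Markov. It applies to the dependent training set that the
algorithm builds and to the empirical Rademacher complexity in the statement,
and it lowers every constant.
\end{abstract}

\section{Introduction}

A model that helps decide who receives a treatment should predict the effect of
that treatment, and the people who rely on it should be able to inspect it.
\citet{kim} meet both needs by imitation. A blackbox \emph{oracle} $f^*$ labels
each of $n$ individuals under both treatment and control, and a model $\hat f$
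from an interpretable family $\M$ is fit to the resulting $n'=2n$ examples.
Their main result (Theorem~4.7 there) says that with probability at least
$1-\delta$,
\begin{equation}\label{eq:kb}
\frac1{16}\pehe(\hat f)\le 2\rct(f^*)+\rct(\tilde f)
+\frac12\left(4\Rad+\sqrt{\frac{2\log(2/\delta)}{n'}}\right).
\end{equation}
Here $\pehe$ is the error in the predicted effects, $\rct$ is the error in the
predicted outcomes of a randomized controlled trial (RCT), $\tilde f$ minimizes
$\rct$ over $\M$, and $\Rad$ is the empirical Rademacher complexity of the loss
class.

The original proof has two layers. First, a chain of three lemmas compares the
models with one another and with an auxiliary model, the best approximation to
$f^*$ in $\M$. Second, all of the probability is delegated to a Rademacher
generalization theorem. The usual proof of that theorem requires
(i) symmetrization with a ghost sample, (ii) McDiarmid's inequality, and with it
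a martingale argument, (iii) a union bound over two directions of deviation, and
(iv) a further concentration step to pass from expected to empirical complexity.
It also requires independent examples, whereas here the examples come in pairs
that share their covariates.

We shorten both layers. The first becomes a single identity, with no auxiliary
model. For the second, the key observation is that symmetrization can be done one
point at a time, and then it no longer needs independence. It only needs the law
of each point, given the others, to be close to the population law. This remains
true when the sample is exponentially reweighted. Means under such reweightings
are the derivatives of the log moment generating function, so integrating them
gives the tail bound, and steps (i)--(iv) all disappear. The whole argument is in
Appendices~\ref{app:rel}--\ref{app:main}. It invokes no lemma of \citet{kim}, no
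generalization theorem, and no concentration theorem.

\medskip\noindent\textbf{Related work.}
The closest work is \citet{kim}, and we know of no other proof of \eqref{eq:kb}.
We keep their first step, which bounds the error in effects by the error in
outcomes and goes back to \citet{shalit}. The standard route to Rademacher bounds
is described by \citet{bartlett} and \citet{boucheron}, and recent expositions
still follow it \citep{bandeira}.

Our ingredients have precedents. Exchanging one summand at a time is Lindeberg's
method, and our interpolating quantities have the form of the relaxations used in
online learning \citep{rakhlin}. Bounding a moment generating function through
its derivative is Herbst's idea. \citet{chatterjee} and \citet{maurer} combine it
with conditioning on all coordinates but one, and the two differentiation
formulas we use appear in Lemma~2 of the latter. Our covariance estimate is the
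one behind Hoeffding's lemma. Finally, \citet{usunier} obtain Rademacher bounds
for dependent examples by splitting them into independent groups, as we do with
the two treatment arms. Our contribution is to apply the interpolation under the
reweighted law, so that one estimate suffices.

\section{Preliminaries}

An individual has covariates $X\in\X$ with law $p$, and potential outcomes $Y_0$
under control and $Y_1$ under treatment. Let $m(x,t)=\E[Y_t\mid X=x]$, so that
the individual treatment effect is $\tau(x)=m(x,1)-m(x,0)$. The \emph{RCT
distribution} $q_p$ draws $x\sim p$ and, independently, a uniform $t\in\{0,1\}$.
A \emph{model} is a function $f:\X\times\{0,1\}\to\mathbb{R}$.

\begin{definition}
The \emph{precision in estimation of heterogeneous effect} and the \emph{RCT
error} of $f$ are
\[
\pehe(f)=\E_p\big[(f(x,1)-f(x,0)-\tau(x))^2\big],
\qquad
\rct(f)=\E_{q_p}\big[(f-m)^2\big].
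\]
\end{definition}

As is customary, the functions, suprema, and minimizers below are taken to be
measurable.

\section{Learning from an Oracle}

Let $x_1,\dots,x_n$ be i.i.d.\ from $p$. For $f\in\M$, define the loss on an
example, the loss on an individual, and the \emph{relative error} by
\[
\ell_f=(f-f^*)^2,\qquad
g_f(x)=\tfrac12\big(\ell_f(x,0)+\ell_f(x,1)\big),\qquad
L_f=\E_p[g_f]=\E_{q_p}[\ell_f].
\]
The algorithm of \citet{kim} runs least squares on the $n'=2n$ examples
$(x_i,t,f^*(x_i,t))$. The empirical Rademacher complexity of
$\C=\{\ell_f:f\in\M\}$ on these examples is
\[
\Rad=\frac1{n'}\,\E_\sigma\sup_{f\in\M}\sum_{i=1}^n\sum_{t=0}^1
\sigma_{i,t}\,\ell_f(x_i,t),
\]
where $\sigma$ always denotes independent uniform signs. Conventions with an
absolute value or an extra factor of two give a larger quantity, so our bound
covers them too.

\begin{assumption}\label{as:main}
(i) The output $\hat f$ minimizes $\sum_i g_f(x_i)$ over $\M$.
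(ii) The oracle $f^*$ and the family $\M$ are fixed independently of the sample.
(iii) Every $\ell_f$ takes values in $[0,1]$.
\end{assumption}

Part (i) is Assumption~4.6 of \citet{kim}. Parts (ii) and (iii) are implicit
there, as hypotheses of the generalization theorem they invoke.
Appendix~\ref{app:scope} shows that \eqref{eq:kb} is false if either is dropped.

\section{Theoretical Guarantees}

We state one algebraic lemma and one probabilistic lemma, and then combine them.

\medskip\noindent\textbf{Reduction to relative error.}
The learned model can be compared directly with any fixed $\tilde f\in\M$.

\begin{lemma}\label{lem:rel}
For all $f,\tilde f\in\M$,
\[
\pehe(f)\le30\rct(f^*)+10\rct(\tilde f)+5(L_f-L_{\tilde f}).
\]
\end{lemma}
Appendix~\ref{app:rel} contains the proof.

\medskip\noindent\textbf{Symmetrization under reweighting.}
To bound $L_{\hat f}-L_{\tilde f}$, define for $0\le k\le n$ the following
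function of the sample:
\[
V_k=\E_\sigma\sup_{f\in\M}\Big\{\sum_{i\le k}\big(L_f-g_f(x_i)\big)
+\sum_{i>k}2\sigma_i g_f(x_i)\Big\}.
\]
This sequence leads from a Rademacher average $V_0$ to the largest gap $V_n$
between population and training loss. The two quantities we need to control are
\[
U=V_n-V_0,\qquad W=\sum_{i=1}^n\big(g_{\tilde f}(x_i)-L_{\tilde f}\big).
\]

\begin{definition}
For bounded $H:\X^n\to\mathbb{R}$, the \emph{oscillation} $\osc(H)$ is the
supremum of the change in $H$ when one coordinate is altered. The
\emph{reweighted mean} of $F$ is $\E_H[F]=\E[Fe^H]/\E[e^H]$.
\end{definition}

\begin{lemma}\label{lem:sym}
If $\osc(H)\le c$, then $\E_H[U]\le nc/4$ and $\E_H[W]\le nc/4$.
\end{lemma}
Appendix~\ref{app:sym} contains the proof. For $H=0$, the first bound is the
classical symmetrization inequality.

\medskip\noindent\textbf{Main bound.}
Integrating Lemma~\ref{lem:sym} along a path of reweightings gives the guarantee.

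\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, fix $\tilde f\in\M$ and $\delta\in(0,1)$. With
probability at least $1-\delta$,
\[
\pehe(\hat f)\le30\rct(f^*)+10\rct(\tilde f)+20\Rad
+\sqrt{\frac{125\log(1/\delta)}{n'}}.
\]
In particular, \eqref{eq:kb} holds.
\end{theorem}
Appendix~\ref{app:main} contains the proof. For the last claim, multiply
\eqref{eq:kb} by $16$. Its right side becomes
\[
32\rct(f^*)+16\rct(\tilde f)+32\Rad+\sqrt{\frac{128\log(2/\delta)}{n'}},
\]
which is at least ours term by term.

\medskip\noindent\textbf{Discussion.}
Merging symmetrization with concentration also matters for the constants. There
are only $n$ independent individuals, although \eqref{eq:kb} is stated in terms
of $n'=2n$. Applying McDiarmid's inequality to $U+W$, whose oscillation is at
most $3$, would give $225$ in place of $125$, which does not recover
\eqref{eq:kb} for small $\delta$.

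One might instead read \eqref{eq:kb} with the expected Rademacher complexity, or
with $n'$ independent examples from $q_p$. Theorem~\ref{thm:main} holds under
these readings as well (Appendix~\ref{app:scope}).

\section{Conclusion}

The guarantee of Kim and Bastani follows from a sum of two squares and an
estimate about one sample point. A natural next question is which stability
conditions on the oracle would allow it to be trained on the same individuals
that it later labels.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rel}}\label{app:rel}

Put $d=f-m$, $a=f^*-m$, and $b=\tilde f-m$. Since
$(d(x,1)-d(x,0))^2\le2d(x,1)^2+2d(x,0)^2$, we have $\pehe(f)\le\E_{q_p}[4d^2]$.
Moreover,
\[
30a^2+10b^2+5(d-a)^2-5(b-a)^2-4d^2=(d-5a)^2+5(a+b)^2\ge0.
\]
Here $(d-a)^2=\ell_f$ and $(b-a)^2=\ell_{\tilde f}$. Move $4d^2$ to the other
side and average over $q_p$. \qed

\subsection{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

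Fix $k$ and condition on all coordinates except $x_k$. Under the reweighted law,
$x_k$ has conditional law $\nu\propto e^{\varphi}p$, where $\varphi$ is $H$
viewed as a function of $x_k$. Let $\nu_s\propto e^{s\varphi}p$. A variable
confined to an interval of length $c$ has standard deviation at most $c/2$. So by
Cauchy--Schwarz, every $f\in\M$ satisfies
\begin{equation}\label{eq:close}
\big|\E_\nu[g_f]-L_f\big|
=\Big|\int_0^1\frac{d}{ds}\E_{\nu_s}[g_f]\,ds\Big|
=\Big|\int_0^1\operatorname{Cov}_{\nu_s}(g_f,\varphi)\,ds\Big|
\le\frac12\cdot\frac c2.
\end{equation}
Taking $f=\tilde f$, removing the conditioning, and summing over $k$ proves the
bound on $W$.

For $U$, also fix the signs $\sigma_i$ with $i>k$. Let $A_f$ be the sum of the
terms with $i\ne k$ inside the supremum, which are the same in $V_k$ and
$V_{k-1}$. Set $M_\pm(y)=\sup_f\{A_f\pm2g_f(y)\}$. By \eqref{eq:close},
\begin{align*}
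A_f+L_f-g_f(x_k)
&\le\tfrac c4+\tfrac12\E_\nu[A_f+2g_f]+\tfrac12\big(A_f-2g_f(x_k)\big)\\
&\le\tfrac c4+\tfrac12\E_\nu[M_+]+\tfrac12M_-(x_k).
\end{align*}
Take the supremum over $f$, then average over $x_k\sim\nu$ and over the signs.
Since $V_{k-1}=\frac12\E_\sigma[M_+(x_k)+M_-(x_k)]$, this gives
$\E_\nu[V_k]\le c/4+\E_\nu[V_{k-1}]$. Remove the conditioning and sum over $k$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Because $\sum_i g_{\hat f}(x_i)\le\sum_i g_{\tilde f}(x_i)$,
\begin{equation}\label{eq:erm}
n(L_{\hat f}-L_{\tilde f})\le V_n+W=V_0+U+W.
\end{equation}
Separating the two arms gives
\begin{equation}\label{eq:arms}
V_0\le\sum_{t=0}^1\E_\sigma\sup_f\sum_{i=1}^n\sigma_i\ell_f(x_i,t)\le4n\Rad.
\end{equation}
Indeed, each arm contributes at most $n'\Rad$, by Jensen's inequality applied to
the signs of the other arm in the definition of $\Rad$.

As $0\le g_f\le1$, both $V_n$ and $W$ have oscillation at most $1$. So does
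$V_0$: with $B_f=\sum_{i\ne k}2\sigma_ig_f(x_i)$, every value of $x_k$ satisfies
\[
\sup_fB_f\le
\tfrac12\sup_f\{B_f+2g_f(x_k)\}+\tfrac12\sup_f\{B_f-2g_f(x_k)\}
\le\sup_fB_f+1.
\]
Hence $\osc(U)\le2$. Since $\frac{d}{ds}\log\E[e^{H+sF}]=\E_{H+sF}[F]$ for
bounded $H$ and $F$, Lemma~\ref{lem:sym} gives, for $\lambda\ge0$,
\begin{align*}
\log\E\big[e^{\lambda(W+U)}\big]
&=\int_0^\lambda\E_{sW}[W]\,ds+\int_0^\lambda\E_{\lambda W+sU}[U]\,ds\\
&\le\frac n4\int_0^\lambda s\,ds+\frac n4\int_0^\lambda(\lambda+2s)\,ds
=\frac{5n\lambda^2}{8}.
\end{align*}
Let $r=\sqrt{5\log(1/\delta)/n'}$. Markov's inequality with $\lambda=4r/5$ yields
\[
\P(U+W>nr)\le e^{-2nr^2/5}=\delta.
\]
Outside this event, \eqref{eq:erm} and \eqref{eq:arms} give
$L_{\hat f}-L_{\tilde f}\le4\Rad+r$. Substitute this into Lemma~\ref{lem:rel}.
\qed

\subsection{Scope of Theorem~\ref{thm:main}}\label{app:scope}

The following remarks are not used in the proof above.

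\medskip\noindent\textbf{Independent examples.}
If the training set consists of $n'$ independent draws from $q_p$, run the same
proof with these draws as coordinates and with $\ell_f$ in place of $g_f$. Then
$V_0=2n'\Rad$, and we obtain the stronger bound
$L_{\hat f}-L_{\tilde f}\le2\Rad+r/\sqrt2$.

\medskip\noindent\textbf{Expected complexity.}
Lemma~\ref{lem:sym} with $H=0$ and \eqref{eq:arms} give
$\E[V_n+W]\le4n\E[\Rad]$. The inequality of \citet{mcdiarmid} states that a
function $F$ of $n$ independent variables with $\osc(F)\le c$ satisfies
$\P(F>\E[F]+nr)\le e^{-2nr^2/c^2}$. For $F=V_n+W$ and $c=2$, this probability is
at most $e^{-nr^2/2}\le\delta$. By \eqref{eq:erm}, Theorem~\ref{thm:main}
therefore holds with $\E[\Rad]$ in place of $\Rad$. The same reasoning applies to
independent examples.

\medskip\noindent\textbf{The implicit hypotheses are needed.}
Let $p$ be uniform on $[0,1]$, let $m=0$, and fix $\delta<1/2$.

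Without Assumption~\ref{as:main}(ii), take $\M=\{0,\ (x,t)\mapsto t\}$ and
$f^*(x,t)=t\cdot\mathbf 1[x\in\{x_1,\dots,x_n\}]$. Then $\hat f(x,t)=t$, so
$\pehe(\hat f)=1$. However, $\rct(f^*)=\rct(\tilde f)=0$ and $\Rad\le n^{-1/2}$,
so \eqref{eq:kb} fails for large $n$.

Without Assumption~\ref{as:main}(iii), take $f^*=0$ and $\M=\{1,h\}$, where
$h(x,t)=Kt\cdot\mathbf 1[x\le1/(2n)]$. With probability at least $1/2$, every
$x_i$ exceeds $1/(2n)$. Then $\hat f=h$ and $\pehe(\hat f)=K^2/(2n)$, while
$\rct(f^*)=0$, $\rct(\tilde f)\le1$, and $\Rad\le1$. So \eqref{eq:kb} fails for
large $K$.

\end{document}
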